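# Fair PCA with Equal Loss at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max Fair PCA equalizes the marginal losses of two groups at one chosen rank, but its subspaces are not nested. Matakos, Ciaperoni and Mannila obtain nested subspaces by giving up this equality, and they argue that the two requirements are incompatible. We show that one orthonormal basis can always give two groups the same marginal loss at every rank, at no cost in the worst case. The basis is built one component at a time, by a deflation that preserves each group's remaining eigenvalues. Its loss satisfies bounds that cannot be improved even by choosing the best subspace for each rank separately. For $k$ groups, the square roots of the losses satisfy the polygon inequality at every rank. On individual two-group instances, equal loss can cost a factor arbitrarily close to 2. A randomized basis guarantees the factor 2 in expectation at all ranks, and our deterministic basis guarantees it at every rank with a sufficient eigengap.

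## 1 Introduction

Principal Component Analysis (PCA) returns an ordered orthonormal basis, and the user picks a dimension afterwards by truncating it. Matakos, Ciaperoni and Mannila [1] call this the *containment* property.

When the rows of the data belong to several groups, a shared subspace serves each group worse than that group's own principal subspace would. The difference is the group's *marginal loss* [2]. For two groups and a fixed rank, the subspace that minimizes the larger loss also makes the two losses equal [2]. This property is called *parity*.

The method of [1] achieves containment by choosing fair directions greedily. It equalizes a different quantity, the incremental error, and it can leave the entire marginal loss to one group. For example, take the covariance matrices $\mathrm{diag}(4,0,0)$ and $\mathrm{diag}(0,4,1)$. The first two greedy components are $(e_1\pm e_2)/\sqrt2$, so the marginal losses at rank 2 are 0 and 1.

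Appendix C.4 of [1] observes that a subspace with parity cannot always be extended by one more vector, and concludes that marginal parity conflicts with containment. That obstruction concerns a prefix that has already been chosen. We ask whether a different choice avoids it:

> Can one basis give the groups equal marginal loss at every rank, and how much accuracy does this cost?

Our contributions are the following.

- For two groups, we construct a basis with exact parity at every rank. Its loss is worst-case optimal in terms of the groups' variances, and also in terms of the distance between their covariances (Theorem 7.1).
- The same basis is close to the min-max optimum at each rank with a sufficient eigengap (Theorem 7.2).
- For randomized bases, the instance-wise price of parity at every rank is exactly 2 (Theorem 7.3).
- For $k\ge3$ groups, parity can be impossible. Our basis still keeps the largest loss within a factor $(k-1)^2$ of the second largest, at every rank and in every dimension (Theorem 4.2).

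Sections 2 and 3 cover earlier work and notation. Section 4 presents the method, and Sections 5 and 6 treat the choice of one component. Section 7 analyzes two groups, and Section 8 states what remains open. Proofs are in the Appendix.

## 2 Related Work

**Min-Max Fair PCA.** Samadi et al. [2] introduced the marginal loss and proved parity for two groups at a fixed rank. Tantipongpipat et al. [3] solved the two-group problem through a semidefinite relaxation. Xu, Yang and Wood [4] study the trade-off between average error and worst-group marginal loss, again at a fixed rank.

**Nested Subspaces.** The closest work is [1], whose optimality guarantee concerns a single greedy step. Fries et al. [5] show that sequential selection can miss the joint optimum for worst-case variance. Szwagier and Pennec [6] impose containment by optimizing over flags. To our knowledge, no earlier method guarantees equal marginal loss at all ranks.

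**Matrix Analysis.** The bare existence of a two-group parity basis follows by combining theorems of Lidskii [7] and Horn [8], as we note in Section 3. That argument gives no control of the loss and does not cover more groups. Our construction borrows three classical ideas:

- passing from $X^\top X$ to $XX^\top$, as in Rutishauser's LR transformation [9];
- aligning square-root factors by rotations, as in generalized Procrustes analysis [10];
- testing a maximizer against sign changes, as in Bang's plank lemma [11].

Our randomized basis uses the integration along a segment that appears in Kato's proof of Lidskii's theorem [12].

## 3 Preliminaries

**Notation.** Group $g\in\{1,\dots,k\}$ has data matrix $A_g$ and covariance $C_g=A_g^\top A_g\in\mathbb R^{n\times n}$. We use only that $C_g\succeq0$, so the groups may be normalized in any way.

For a symmetric $M$, the eigenvalues are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$, and $\Lambda_d(M)$ is the sum of the first $d$. We write $M|_H$ for the compression of $M$ to a subspace $H$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $a,b\ge0$, put $a:b=ab/(a+b)$, with $0:0=0$.

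For an orthogonal projection $P$ of rank $d$, define
$$\mathcal L(M,P)=\Lambda_d(M)-\operatorname{tr}(PM).$$
The marginal loss of group $g$ is $\mathcal L(C_g,P)$. It equals the squared reconstruction error of $A_g$ under $P$ minus the smallest possible error at rank $d$. The min-max optimum, with no containment constraint, is
$$\mathrm{OPT}_d=\min_{\operatorname{rank}P=d}\ \max_g\ \mathcal L(C_g,P).$$

Given an orthonormal basis $v_1,\dots,v_n$, let $P_d$ project onto its first $d$ vectors. Put $Q_d=I-P_d$ and $L_g(d)=\mathcal L(C_g,P_d)$. Since $L_g(n)=0$, we consider ranks $1\le d<n$.

We use Ky Fan's maximum principle, Cauchy interlacing, Weyl's inequalities, and the bound $\|S-T\|^2\le\|S^2-T^2\|$ for $S,T\succeq0$. All can be found in [7].

For two groups, let $D=C_1-C_2$ and $\delta_i=\lambda_i(C_1)-\lambda_i(C_2)$. Then $L_1(d)-L_2(d)=\sum_{i\le d}(\delta_i-v_i^\top Dv_i)$, which gives the following.

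**Property 1 (Parity).** *A basis has $L_1(d)=L_2(d)$ for all $d$ if and only if $v_i^\top Dv_i=\delta_i$ for all $i$. The same equivalence holds in expectation for a random basis.*

Lidskii's theorem says that $\delta$ is majorized by the spectrum of $D$. Horn's theorem says that every such vector is the diagonal of $D$ in some orthonormal basis. So parity bases exist, but they can be useless. If $C_1=C_2$, the principal components in reverse order form one. The task is to obtain parity together with a small loss.

## 4 Overview of the Method

Projecting out a component changes the remaining eigenvalues of each group, whereas the marginal loss refers to the original eigenvalues. We add a rank-one correction that restores them.

**Isospectral Deflation.** Let $M$ be symmetric on a Euclidean space of dimension $m\ge2$, and let $v$ be a unit vector. Put
$$G=\lambda_1(M)I-M,\qquad S=(G|_{v^\perp})^{1/2}.$$
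A *residual* of $M$ at $v$ is a vector $z\perp v$ such that
$$\|z\|^2=v^\top Gv,\qquad Sz=(I-vv^\top)Gv. \tag{1}$$
Thus $\|z\|^2$ is the rank-one loss of [1], and $z$ gives that loss a direction.

**Lemma 4.1.** *A residual exists. For any residual $z$, the matrix $M'=M|_{v^\perp}-zz^\top$ has eigenvalues $\lambda_2(M),\dots,\lambda_m(M)$. Moreover, every orthogonal projection $P$ with $Pv=v$ satisfies*
$$\mathcal L(M,P)=\mathcal L(M',P-vv^\top)+\|(I-P)z\|^2 .$$

**Computing a Sequence of Components.** We choose each component so that the residuals of the groups sum to zero. Section 5 shows that solving a problem we call Parity-PC achieves this.

> **Algorithm 1: Isospectral Orthonormalization**
>
> 1. Set $E_1=\mathbb R^n$ and $M_{g,1}=C_g$ for each $g$.
> 2. For $i=1,\dots,n-1$:
>    - Let $v_i\in E_i$ solve Parity-PC for $M_{1,i},\dots,M_{k,i}$.
>    - Let $z_{g,i}$ be a residual of $M_{g,i}$ at $v_i$.
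>    - Set $E_{i+1}=E_i\cap v_i^\perp$ and $M_{g,i+1}=M_{g,i}|_{E_{i+1}}-z_{g,i}z_{g,i}^\top$.
> 3. Return $v_1,\dots,v_{n-1}$ and a unit vector $v_n\in E_n$.

**Quality of the Solution.** Our main result holds for any number of groups.

**Theorem 4.2.** *The basis returned by Algorithm 1 satisfies, for every group $g$ and every rank $d$,*
$$\sqrt{L_g(d)}\ \le\ \sum_{h\ne g}\sqrt{L_h(d)}, \tag{2}$$
$$L_g(d)\ \le\ \sum_{i\le d}\ \lambda_i(C_g):\Big(\sum_{h\ne g}\sqrt{\lambda_i(C_h)}\Big)^2. \tag{3}$$

For one group, (2) says that the method is standard PCA. For two groups, it is exact parity. For more groups, parity can be impossible: if $C_1=e_1e_1^\top$, $C_2=e_2e_2^\top$ and $C_3=I$, then $L_3(1)=0$ while $L_1(1)+L_2(1)\ge1$.

Theorem 5.1 of [1] says that, at rank one, no group carries the largest loss alone. Inequality (2) gives a quantitative counterpart at all ranks: the largest loss is at most $(k-1)^2$ times the second largest.

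If the groups have the same spectrum, (3) leaves each group at least a fraction $1/(1+(k-1)^2)$ of its best possible variance. As a guarantee over all ranks, this is optimal within a factor $\pi^2/4$. Indeed, for $k$ equally spaced lines in the plane, every first component leaves some group a fraction at most $\sin^2(\pi/2k)$.

## 5 The Parity-PC Problem

Let $M_1,\dots,M_k\succeq0$ act on a space of dimension at least 2, and put $G_g=\lambda_1(M_g)I-M_g$.

**Problem 1 (Parity-PC).** *Find a unit vector $v$ that maximizes*
$$\Phi(v)=\sum_g\operatorname{tr}\big[(G_g|_{v^\perp})^{1/2}\big]=\sum_g\big\|G_g^{1/2}(I-vv^\top)\big\|_* .$$

A maximizer exists by continuity.

**Optimality Conditions.** The function $\Phi$ need not be differentiable, so we work with explicit moves. Fix $v$, put $S_g=(G_g|_{v^\perp})^{1/2}$, and fix residuals $z_g$. For a unit vector $y\perp v$, define
$$p_g=(y^\top z_g,\ y^\top S_gy)\in\mathbb R^2,\qquad s=\sum_g y^\top S_gy .$$

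**Lemma 5.1.** *For any signs $\epsilon_g\in\{\pm1\}$, there is an explicit unit vector $v'\in\operatorname{span}(v,y)$ with*
$$\Phi(v')\ \ge\ \Phi(v)+\Big\|\sum_g\epsilon_gp_g\Big\|-s .$$

We need only $k+1$ choices of $(y,\epsilon)$, which we call *tests*. Test 0 takes $y$ along $\sum_g z_g$ and all signs positive. Test $g$ takes $y$ along $z_g$ and makes only $\epsilon_g$ negative. A test is omitted if its vector is zero.

**Theorem 5.2.** *At a maximizer $v$, any choice of residuals satisfies:*

*(a) $\sum_g z_g=0$;*

*(b) $\|z_g\|^2\le\lambda_1(M_g):\big(\sum_{h\ne g}\sqrt{\lambda_1(M_h)}\big)^2$ for every $g$;*

*(c) if $k=2$, then $2\|z_1\|^2\le\|(I-vv^\top)(M_1-M_2)v\|$.*

## 6 An Algorithm for Parity-PC

**Local Search.** The proof of Theorem 5.2 uses only the $k+1$ tests, so a global maximizer is not needed. Scale the data by a common factor so that every $\lambda_1(C_g)\le1$, and fix a tolerance $0<\eta\le1$. Start from any unit vector. While some test has $\|\sum_g\epsilon_gp_g\|^2>s^2+\eta^2$, make the move of Lemma 5.1 and recompute the residuals.

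**Lemma 6.1.** *Local search stops after at most $3k^2/\eta^2$ moves. When it is used in Algorithm 1, inequality (2) holds up to an additive $\eta\sqrt d$, and (3) holds up to an additive $2\eta d$.*

Each move takes $O(k)$ singular value decompositions of order at most $n$.

## 7 Algorithms and Analysis for Two Groups

**Worst-Case Analysis.** We measure the distance between the groups by
$$\tau_d=\min\Big\{\tfrac d2\,\|D\|,\ \sqrt{\tfrac d8}\,\|D\|_F\Big\}.$$

**Theorem 7.1.** *For two groups, Algorithm 1 gives at every rank*
$$L_1(d)=L_2(d)\ \le\ \min\big\{\Lambda_d(C_1):\Lambda_d(C_2),\ \ \tau_d\big\}.$$
*These bounds are optimal even without parity or containment. For all $d\le n/2$ and $a,b>0$, some instance has $\Lambda_d(C_1)=a$, $\Lambda_d(C_2)=b$ and $\mathrm{OPT}_d=a:b$. When $a=b$, both terms defining $\tau_d$ equal $\mathrm{OPT}_d$ on this instance.*

So if the groups alone could capture variances $a$ and $b$, the shared basis captures at least $a^2/(a+b)$ and $b^2/(a+b)$. Their sum is at least half of what standard PCA captures at the same rank.

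**Ranks with an Eigengap.** Let $\gamma_d$ be the average of the two gaps $\lambda_d(C_g)-\lambda_{d+1}(C_g)$.

**Theorem 7.2.** *At every rank with $\gamma_d>20\tau_d$, the same basis satisfies*
$$L_1(d)=L_2(d)\ \le\ \Big(1+\frac{20\tau_d}{\gamma_d}\Big)\mathrm{OPT}_d\ \le\ 2\,\mathrm{OPT}_d .$$

No gap is assumed at other ranks, and the algorithm does not need to know which ranks qualify.

**A Randomized Basis.** If parity is required only in expectation, no gap is needed. Draw $\mu$ uniformly from $[0,1]$ and return the principal components of $\mu C_1+(1-\mu)C_2$.

**Theorem 7.3.**

*(a) This basis satisfies $\mathbb E L_1(d)=\mathbb E L_2(d)\le2\,\mathrm{OPT}_d$ at every rank.*

*(b) For every $\varepsilon>0$, there is an instance in $\mathbb R^4$ on which every random basis with $\mathbb EL_1(d)=\mathbb EL_2(d)$ for all $d$ has $\mathbb EL_1(2)>(2-\varepsilon)\,\mathrm{OPT}_2$.*

Part (b) includes deterministic bases. Parity is free at any single rank [2], so the factor 2 comes from requiring it along a nested sequence.

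## 8 Limitations

We do not know whether a deterministic basis with exact parity can stay within a constant factor of $\mathrm{OPT}_d$ at all ranks without a gap assumption. Algorithm 1 does not. For $C_1=e_1e_1^\top$ and $C_2=e_2e_2^\top$ in $\mathbb R^3$, both deflated matrices vanish after one step. The algorithm may then choose $v_2=e_3$ and incur loss $1/2$, although $\mathrm{OPT}_2=0$. Where parity in expectation suffices, the randomized basis has the stronger instance-wise guarantee.

Our running-time bound is for approximate parity, and it is polynomial in $1/\eta$ rather than in $\log(1/\eta)$. We do not claim that the ratio $(k-1)^2$ is optimal for $k\ge3$. We report no experiments.

## 9 Conclusion

Containment and marginal parity are compatible. Isospectral deflation turns each group's rank-one loss into a vector, and one variational principle makes these vectors cancel. For two groups, this gives equal loss at every rank with optimal worst-case bounds. For any number of groups, it bounds each group's loss by the losses of the others.

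## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

The matrix $G$ is positive semidefinite and singular. Hence $G=X^\top X$ for some linear map $X$ into the $(m-1)$-dimensional space $v^\perp$. The restriction of $X$ to $v^\perp$ has a polar decomposition $OS$ with $O$ orthogonal. Replace $X$ by $O^\top X$ and put $z=Xv$. In the decomposition $\mathbb Rv\oplus v^\perp$, we now have
$$X=[\,z\ \ S\,],\qquad X^\top X=G. \tag{4}$$
Comparing blocks shows that (4) is equivalent to (1). So a residual exists, and every residual satisfies (4).

The matrix $XX^\top=S^2+zz^\top=\lambda_1(M)I-M'$ has the eigenvalues of $G$ with one zero removed. This gives the spectrum of $M'$.

Finally, let $P$ have rank $d$ and put $P'=P-vv^\top$. Then
$$\Lambda_d(M)=\lambda_1(M)+\Lambda_{d-1}(M'),$$
$$\operatorname{tr}(PM)=\lambda_1(M)-\|z\|^2+\operatorname{tr}(P'M')+\|Pz\|^2 .$$
Subtracting gives the loss identity. ∎

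### A.2 Proof of Lemma 5.1

Write $\sum_g\epsilon_gp_g=\rho\,(\sin\phi,\cos\phi)$ with $\rho\ge0$, and set $v'=\cos\phi\,v-\sin\phi\,y$.

Let $W:v^\perp\to v'^\perp$ be the isometry that sends $y$ to $\sin\phi\,v+\cos\phi\,y$ and fixes $\{v,y\}^\perp$. Let $O_g$ be the orthogonal map of $v^\perp$ that sends $y$ to $\epsilon_gy$ and fixes $\{v,y\}^\perp$. With $X_g$ as in (4),
$$\begin{aligned}\operatorname{tr}\big[(G_g|_{v'^\perp})^{1/2}\big]=\|X_gW\|_*&\ge\operatorname{tr}(O_gX_gW)\\&=\operatorname{tr}S_g-y^\top S_gy+\epsilon_g\langle p_g,(\sin\phi,\cos\phi)\rangle .\end{aligned}$$
Summing over $g$ gives $\Phi(v')\ge\Phi(v)-s+\rho$. ∎

### A.3 Proof of Theorem 5.2

By Lemma 5.1, every test has $\|\sum_g\epsilon_gp_g\|\le s$.

(a) If $\sum_g z_g\ne0$, test 0 gives $\|\sum_g z_g\|^2+s^2\le s^2$, a contradiction.

(b) We may assume $w=\|z_g\|>0$. Take $y=z_g/w$. By (a),
$$p_g=(w,a),\qquad\sum_{h\ne g}p_h=(-w,b)$$
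for some $a,b\ge0$. Test $g$ gives $4w^2+(b-a)^2\le(a+b)^2$, that is, $w^2\le ab$.

The entries of $p_h$ are the coordinates of $X_h^\top y$ along $v$ and $y$. Hence $\|p_h\|^2\le\|G_h\|\le\lambda_1(M_h)$. Put $\alpha=\lambda_1(M_g)$ and $\beta=(\sum_{h\ne g}\sqrt{\lambda_1(M_h)})^2$. We have shown
$$w^2\le ab,\qquad w^2+a^2\le\alpha,\qquad w^2+b^2\le\beta. \tag{5}$$
Therefore $w^4\le(\alpha-w^2)(\beta-w^2)$, which rearranges to $w^2\le\alpha:\beta$.

(c) Take $g=1$ above. Since $z_1=wy=-z_2$, equation (1) gives
$$y^\top(M_2-M_1)v=y^\top(S_1z_1-S_2z_2)=w(a+b)\ge2w\sqrt{ab}\ge2w^2 .$$
As $y$ is a unit vector orthogonal to $v$, the claim follows. ∎

### A.4 Proof of Theorem 4.2

By Lemma 4.1 and induction, $M_{g,i}$ has eigenvalues $\lambda_i(C_g),\dots,\lambda_n(C_g)$. In particular, it is positive semidefinite. Iterating the loss identity gives, with $P_0=0$,
$$\mathcal L(M_{g,i},P_d-P_{i-1})=\sum_{l=i}^d\|Q_dz_{g,l}\|^2\qquad(1\le i\le d+1). \tag{6}$$
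Taking $i=1$, we get $L_g(d)=\|Z_g\|_F^2$, where $Z_g=Q_d\,[z_{g,1}\ \cdots\ z_{g,d}]$.

Theorem 5.2(a) gives $\sum_gZ_g=0$, and the triangle inequality yields (2). Theorem 5.2(b) bounds each $\|z_{g,i}\|^2$, which yields (3). ∎

### A.5 Proof of Lemma 6.1

Since $\|G_g\|\le1$, the $g$-th term of $\Phi$ lies between $\|G_g^{1/2}\|_*-1$ and $\|G_g^{1/2}\|_*$. So $\Phi$ can increase by at most $k$ in total. Since $0\le s\le k$, each move gains at least $\sqrt{k^2+\eta^2}-k\ge\eta^2/(3k)$. This bounds the number of moves.

Identity (6) holds for any choice of components. At termination, test 0 gives $\|\sum_gz_g\|\le\eta$. Hence $\|\sum_gZ_g\|_F\le\eta\sqrt d$, which proves the claim about (2).

In the notation of A.3, we now have $\sum_{h\ne g}p_h=(\zeta-w,b)$ with $|\zeta|\le\eta$. Test $g$ gives $(2w-\zeta)^2\le4ab+\eta^2$, so $w-\eta\le\sqrt{ab}$. Thus (5) holds with $\max(w-\eta,0)$ in place of $w$. Since $w\le1$, we get $w^2\le(\alpha:\beta)+2\eta$. Summing over the first $d$ components proves the claim about (3). ∎

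### A.6 Proof of Theorem 7.1

Parity is (2). Since $a:b=\min_t\,[t^2a+(1-t)^2b]$, we have $\sum_i(a_i:b_i)\le(\sum_ia_i):(\sum_ib_i)$. The first bound therefore follows from (3).

Write $z_i=z_{1,i}=-z_{2,i}$. Both groups receive the same correction $z_iz_i^\top$, so $M_{1,i}-M_{2,i}=D|_{E_i}$. By Theorem 5.2(c),
$$\|z_i\|^2\le\tfrac12\|Q_iDv_i\|\le\tfrac12\|D\|.$$
The vectors $Q_iDv_i$ form the strictly lower triangle of $D$ in our basis, so $\sum_i\|Q_iDv_i\|^2\le\|D\|_F^2/2$. With the Cauchy–Schwarz inequality, these bounds give
$$L_1(d)\le\sum_{i\le d}\|z_i\|^2\le\tau_d. \tag{7}$$

For optimality, let $\Pi_1,\Pi_2$ be rank-$d$ projections with orthogonal ranges. Set $C_1=(a/d)\Pi_1$ and $C_2=(b/d)\Pi_2$. Every rank-$d$ projection $P$ satisfies
$$\frac{\mathcal L(C_1,P)}a+\frac{\mathcal L(C_2,P)}b=2-\frac{\operatorname{tr}(P(\Pi_1+\Pi_2))}d\ge1 .$$
So $\mathrm{OPT}_d\ge a:b$, and the first bound gives equality. If $a=b$, then $\|D\|=a/d$ and $\|D\|_F=a\sqrt{2/d}$, so both terms of $\tau_d$ equal $a/2$. ∎

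### A.7 Proof of Theorem 7.2

**Lemma A.1.** *If $S\succeq0$ and $P$ is an orthogonal projection, then $\|(I-P)SP\|_F^2\le\mathcal L(-S^2,P)$.*

*Proof.* We may assume $P\ne0,I$. Work in a basis where $S^2$ is diagonal with entries $m_1\le m_2\le\cdots$. Let $r=\operatorname{rank}P$ and $c\in[m_r,m_{r+1}]$. We have
$$(\sqrt{m_i}-\sqrt{m_j})^2\le|m_i-c|+|m_j-c|,\qquad\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii}).$$
Hence
$$\begin{aligned}\|(I-P)SP\|_F^2=\tfrac12\|SP-PS\|_F^2&\le\sum_i|m_i-c|\,P_{ii}(1-P_{ii})\\&\le\sum_{i\le r}(c-m_i)(1-P_{ii})+\sum_{i>r}(m_i-c)P_{ii}.\end{aligned}$$
Since $\operatorname{tr}P=r$, the last expression equals $\mathcal L(-S^2,P)$. ∎

Now fix $d$. Write $P,Q,\tau,\gamma$ for $P_d,Q_d,\tau_d,\gamma_d$. Put $L=L_1(d)=L_2(d)$ and $\bar C=(C_1+C_2)/2$. Let $S_i$ and $T_i$ be the square roots used for groups 1 and 2 at step $i$, extended by zero outside $E_{i+1}$.

**Step 1: the square roots.** Let $i\le d$. On $E_{i+1}$, the matrix $S_i^2-T_i^2$ is the compression of $\delta_iI-D$. By Weyl's inequalities, $\lambda_n(D)\le\delta_i\le\lambda_1(D)$. Hence
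$$\|S_i-T_i\|^2\le\lambda_1(D)-\lambda_n(D)\le\min\{2\|D\|,\sqrt2\|D\|_F\}\le4\tau .$$

On $E_{i+1}$, the matrix $-S_i^2$ differs from $M_{1,i+1}+z_iz_i^\top$ by a multiple of the identity, which does not affect $\mathcal L$. Apply Lemma A.1 on that space to $P-P_i$. By subadditivity of $\Lambda_{d-i}$ and (6),
$$\|QS_iP\|_F^2\le\mathcal L(M_{1,i+1},P-P_i)+\|Qz_i\|^2\le L .$$
The same holds for $T_i$. Splitting $z_i=Qz_i+Pz_i$, we obtain
$$\tfrac12\|Q(S_i-T_i)z_i\|\le\sqrt\tau\,\|Qz_i\|+\sqrt L\,\|z_i\|. \tag{8}$$

**Step 2: the off-diagonal block of $\bar C$.** The matrix $M_{g,i}$ is the compression of $C_g-\sum_{l<i}z_lz_l^\top$ to $E_i$. By (1), $QM_{1,i}v_i=-QS_iz_i$ and $QM_{2,i}v_i=QT_iz_i$. Also, $z_l^\top v_i=0$ for $l\ge i$. So for $i\le d$,
$$Q\bar Cv_i=\Big(\sum_{l\le d}Qz_lz_l^\top\Big)v_i-\tfrac12Q(S_i-T_i)z_i .$$
By (6) and (7), $\sum_{l\le d}\|Qz_l\|^2=L$ and $\sum_{l\le d}\|z_l\|^2\le\tau$. The matrix in parentheses therefore has Frobenius norm at most $\sqrt{\tau L}$. By (8), the second terms form a matrix of Frobenius norm at most $2\sqrt{\tau L}$. Thus
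$$\|Q\bar CP\|_F\le3\sqrt{\tau L}.$$

**Step 3: comparison with the optimum.** By interlacing, the eigenvalues of $C_g$ compressed to the range of $P$ are termwise at most $\lambda_1(C_g),\dots,\lambda_d(C_g)$. The deficits sum to $L$, so all these eigenvalues are at least $\lambda_d(C_g)-L$. Likewise, those on the range of $Q$ are at most $\lambda_{d+1}(C_g)+L$. The spectrum of the first diagonal block of $\bar C$ therefore lies above that of the second by at least $\gamma-2L\ge\gamma-2\tau$.

Let $\Pi$ attain $\mathrm{OPT}_d$, and put $x=\operatorname{tr}(Q\Pi)=\operatorname{tr}(P(I-\Pi))$. Then $\|Q\Pi P\|_F\le\sqrt x$. Averaging the two groups' losses and expanding in blocks,
$$L-\mathrm{OPT}_d\le\operatorname{tr}\big((\Pi-P)\bar C\big)\le-(\gamma-2\tau)x+6\sqrt{\tau Lx}\le\frac{9\tau L}{\gamma-2\tau}.$$
Rearranging gives $L\le\big(1+\frac{9\tau}{\gamma-11\tau}\big)\mathrm{OPT}_d$. Since $\gamma>20\tau$, we have $\gamma-11\tau\ge9\gamma/20$, and the theorem follows. ∎

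### A.8 Proof of Theorem 7.3

(a) Fix $d$ and define
$$f(\mu)=\min_{\operatorname{rank}P=d}\ \big[\mu\,\mathcal L(C_1,P)+(1-\mu)\,\mathcal L(C_2,P)\big].$$
For $d=1$, this is the dual objective of [1]. The function $f$ is concave and Lipschitz, with $f(0)=f(1)=0$ and $f\le\mathrm{OPT}_d$.

The first $d$ principal components of $\mu C_1+(1-\mu)C_2$ attain the minimum. Their losses define a line that touches $f$ from above at $\mu$. So wherever $f$ is differentiable,
$$L_1(d)=f(\mu)+(1-\mu)f'(\mu),\qquad L_2(d)=f(\mu)-\mu f'(\mu).$$
Integrating by parts, both expectations equal $2\int_0^1f\le2\,\mathrm{OPT}_d$.

(b) Let $N\ge2$, $\beta=N+4$ and $\alpha=N\beta$. In the plane $U=\operatorname{span}(e_1,e_2)$, choose unit vectors $u_1,u_2$ with $\sin^2\angle(u_1,u_2)=1/\beta$. Set
$$C_1=\alpha\,u_1u_1^\top+e_3e_3^\top,\qquad C_2=\beta\,u_2u_2^\top+4\,e_3e_3^\top+\beta\,e_4e_4^\top .$$
The spectra are $(\alpha,1,0,0)$ and $(\beta,\beta,4,0)$. The plane $\operatorname{span}(u_1,e_4)$ gives both groups loss 1, so $\mathrm{OPT}_2\le1$.

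**Parity fixes the plane of $v_1$ and $v_4$.** On $U$, the matrix $D$ has trace $\alpha-\beta$ and determinant $-\alpha$. Its smaller eigenvalue there is at least $-\alpha/(\alpha-\beta)\ge-2$. Its eigenvalues on $U^\perp$ are $-3$ and $-\beta$. Thus $U$ is the unique plane on which the trace of $D$ attains its maximum, $\alpha-\beta$.

Take a random basis with parity in expectation. By Property 1,
$$\mathbb E\,[v_1^\top Dv_1+v_4^\top Dv_4]=\delta_1+\delta_4=\alpha-\beta .$$
Hence, almost surely, $v_1$ and $v_4$ span $U$, and $v_2\in U^\perp$.

**The first component.** Since $v_1\in U$, we have $L_1(1)=\alpha\sin^2\angle(v_1,u_1)$ and $L_2(1)=\beta\sin^2\angle(v_1,u_2)$. The sine of the angle is a metric on lines, so
$$1\le\sqrt{L_1(1)/N}+\sqrt{L_2(1)}.$$
Jensen's inequality and parity give $\mathbb EL_1(1)\ge(1+N^{-1/2})^{-2}$.

**The second component.** Let $q=\mathbb E\,(v_2^\top e_3)^2$. Property 1 gives $-3q-\beta(1-q)=\delta_2=1-\beta$, so $q=1/(N+1)$. Therefore
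$$\mathbb EL_1(2)=\mathbb EL_1(1)+1-q\ \ge\ (1+N^{-1/2})^{-2}+\frac N{N+1}.$$
The right side tends to 2 as $N\to\infty$, while $\mathrm{OPT}_2\le1$. ∎
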